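# Generic Frank–Wolfe Type Theorems for Polynomial Vector Optimization without Convenience

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether weak section-boundedness from below yields Pareto efficient solutions when the Newton polyhedra of a polynomial vector optimization problem are fixed, possibly non-convenient, and the coefficients are generic. Suppose that the polyhedra of the objectives generate one cone, which contains the polyhedra of the constraints. We prove that the answer is positive under a parity condition on lattice points. When all the polyhedra coincide, this condition is necessary and sufficient for a positive answer with all numbers of objectives and constraints. In the unconstrained scalar case we obtain a classification for even $d\ge2$: a generic polynomial that is bounded from below attains its infimum, for every Newton polyhedron of degree at most $d$ in $n$ variables, exactly when $n\le3$, $d=2$, or $(n,d)=(4,4)$.

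**Key words:** *polynomial vector optimization, Frank–Wolfe type theorem, Newton polyhedron at infinity, weak section-boundedness from below, genericity, lattice polytope*

**Mathematics Subject Classification:** *90C29, 90C23, 14P10, 52B20*

## 1 Introduction

Let $s\ge1$, $p\ge0$ and $m=s+p$, and let
$$G=(G_1,\dots,G_m)=(f_1,\dots,f_s,g_1,\dots,g_p)$$
be a tuple of real polynomials on $\mathbf R^n$. We study the problem
$$\mathrm{PVOP}(K,f):\qquad \mathbf R^s_+-\mathrm{Min}_{x\in K}f(x),\qquad K=\{x\in\mathbf R^n: g_j(x)\le0,\ j=1,\dots,p\}.$$
Vectors are compared componentwise. A point $x^*\in K$ is *Pareto efficient* if $x\in K$ and $f(x)\le f(x^*)$ imply $f(x)=f(x^*)$. It is *weakly Pareto efficient* if no $x\in K$ has $f_i(x)<f_i(x^*)$ for all $i$. These points form the sets $SOL^s(K,f)$ and $SOL^w(K,f)$.

Frank and Wolfe [9] showed in 1956 that a finite infimum of a quadratic function on a polyhedron is attained. Belousov and Klatte [1] obtained the same conclusion for convex polynomial programs. For non-convex programs, Dinh, Hà and Pham [5] obtained it when the data are non-degenerate at infinity and *convenient*, that is, when each Newton polyhedron meets every coordinate axis outside the origin. Doat, Hà and Pham [6] proved generic well-posedness for a fixed convenient polyhedron. Pham [17] later needed convenience only for the objective. For a non-convenient objective he derived conditions satisfied by an unattained infimum, and El Hilany and Tsigaridas [7] bounded such infima.

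For vector problems, Kim, Pham and Tuyen [14] treated convenient non-degenerate maps with a bounded section. Liu, Huang and Hu [15, Theorem 3.10] proved that, for convenient non-degenerate $G$, Pareto efficient solutions exist exactly when $f$ is weakly section-bounded from below. Recently, Jiao, Lee and Pham [12] gave existence criteria on closed semi-algebraic sets, still for convenient objectives.

By [15, Remark 3.11], convenience cannot simply be omitted. The example used there has very special coefficients. This suggests the following question: *is convenience needed for typical problems, or only for exceptional ones?*

The answer depends on the arithmetic of the polyhedra. Assume that the polyhedra of the objectives generate one cone, which contains those of the constraints. We prove the following.

- A parity condition at certain faces of this cone implies the conclusion of [15, Theorem 3.10] for generic coefficients (Theorem 3.4).
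- Suppose all the polyhedra coincide and the condition fails. Then, with sufficiently many constraints, an open set of problems that are bounded from below has no weakly Pareto efficient solution. If the vertices have even coordinates, this holds for every $s$ and $p$ (Theorem 3.8).
- For polyhedra of degree at most $d$ whose vertices have even coordinates, with $d$ even, the generic theorem always holds exactly when $n\le3$, $d=2$, or $(n,d)=(4,4)$. For $k$-fold dilates of lattice polytopes, with $s$ and $p$ unrestricted, it always holds exactly when $k\ge n-1$ (Theorem 3.13).

For instance, for small $\kappa>0$ the sextic
$$(x_1x_4-1)^2+(x_2x_4-1)^2+(x_3x_4-1)^2+(x_1x_2x_3)^2+\kappa x_1x_2x_3x_4 \tag{1.1}$$
is bounded from below and has no minimizer. The same is true of every nearby polynomial with the same Newton polyhedron. No polynomial in three variables behaves in this way.

Open sets of problems without solutions are known in real tensor approximation [4, 18], where the target tensor is perturbed. Here every coefficient allowed by the Newton polyhedra is perturbed. To our knowledge, neither the parity criterion nor the thresholds above have appeared before.

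Section 2 contains the definitions and preparatory lemmas. Section 3 contains the existence theorem, its converse and the sharp thresholds.

## 2 Preliminaries

We write $T=(\mathbf R\setminus\{0\})^n$ and $\mathbf R^J=\{x:x_j=0\text{ for }j\notin J\}$, and we denote the standard basis by $e_1,\dots,e_n$. Basic facts on semi-algebraic sets are taken from [2, 11].

### 2.1 Weak section-boundedness from below

Let $K\neq\emptyset$. Following [15], $f$ is *weakly section-bounded from below* on $K$ if there are $\bar x\in K$ and $\bar a\in\mathbf R^s$ such that $f(x)-\bar a\notin-\operatorname{int}\mathbf R^s_+$ whenever $x\in K$ and $f(x)\le f(\bar x)$. We use an elementary reformulation (compare [12]).

**Lemma 2.1.** *The map $f$ is weakly section-bounded from below on $K$ if and only if $\max_if_i$ is bounded from below on $K$. This holds whenever $SOL^w(K,f)\ne\emptyset$.*

*Proof.* Given $\bar x$ and $\bar a$, every $x\in K$ satisfies $f_i(x)\ge\min\{\bar a_i,f_i(\bar x)\}$ for some $i$. Conversely, a lower bound $c$ for $\max_if_i$ gives $\bar a=(c,\dots,c)$. Finally, if $x^*\in SOL^w(K,f)$, then $\min_if_i(x^*)$ is such a lower bound. □

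### 2.2 Newton polyhedra, hidden faces and parity

A *Newton polyhedron* (at infinity) is the convex hull of a finite subset of $\mathbf N^n$ containing $0$. Its *degree* is the largest coordinate sum of its points. It is *$k$-divisible* if it equals $kP$ for a Newton polyhedron $P$.

Fix Newton polyhedra $\mathcal N_1,\dots,\mathcal N_m$, and put
$$A_i=\mathcal N_i\cap\mathbf Z^n,\qquad A_I=\bigcup_{i\in I}A_i,\qquad A=\bigcup_{i=1}^mA_i.$$
Let $\mathcal G$ be the vector space of all tuples $G$ with $G_i=\sum_{\alpha\in A_i}c_{i,\alpha}x^\alpha$. A statement holds for *generic* $G$ if it holds outside the zero set of a nonzero polynomial on $\mathcal G$. Every semi-algebraic set with empty interior lies in such a zero set.

**Definition 2.2.** The tuple $(\mathcal N_1,\dots,\mathcal N_m)$ has the *generic Frank–Wolfe property* if, for generic $G\in\mathcal G$ with $K\ne\emptyset$, weak section-boundedness from below implies $SOL^s(K,f)\ne\emptyset$. It has *stable failure* if, on a nonempty open subset of $\mathcal G$, the set $K$ is nonempty, $f$ is weakly section-bounded from below on $K$, and $SOL^w(K,f)=\emptyset$.

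These two properties exclude each other. Except in Example 3.6, we assume:

**(C)** $\mathcal N_1,\dots,\mathcal N_s$ generate the same convex cone $\sigma$, and $\mathcal N_i\subseteq\sigma$ for $i>s$.

Convenient objectives correspond to $\sigma=\mathbf R^n_+$. A vector $q\in\mathbf Q^n$ *exposes* a face $\tau$ of $\sigma$ if $\langle q,\cdot\rangle\ge0$ on $\sigma$ and $\tau=\sigma\cap q^\perp$. Every face $\tau$ is exposed by some $q$, and is generated by $A_i\cap\tau$ for each $i\le s$.

**Definition 2.3.** A face $\tau$ of $\sigma$ is *hidden* if it is not of the form $\sigma\cap\mathbf R^J$. For a hidden face, let $\Lambda_\tau$ be the subgroup of $\mathbf Z^n$ generated by $2\mathbf Z^n$ and $A\cap\tau$. If $B\subseteq A$, $B\not\subseteq\tau$, and $q$ exposes $\tau$, put
$$B^q=\operatorname{argmin}\{\langle q,\alpha\rangle:\alpha\in B\setminus\tau\}.$$
We call $B$ *odd at $\tau$* if $B^q\cap\Lambda_\tau=\emptyset$ for some $q$ exposing $\tau$. Otherwise $B$ is *even at $\tau$*.

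The faces $\{0\}$ and $\sigma$ are never hidden. If $\tau$ is a facet of $\sigma$, then $B^q$ does not depend on $q$. Hidden faces are closely related to the bad faces of Némethi and Zaharia [16].

### 2.3 The closure of the monomial map

Define
$$\phi:\mathbf R^n\to\mathbf R^A,\qquad \phi(x)=(x^\alpha)_{\alpha\in A},\qquad X=\operatorname{cl}\phi(\mathbf R^n)=\operatorname{cl}\phi(T).$$
A polynomial $F$ with exponents in $A$ equals $\bar F\circ\phi$, where $\bar F$ is the linear form with the same coefficients. We give $\mathbf R^A$ the maximum norm. Since $0\in A$, we have $\|z\|\ge1$ on $X$.

For a face $\tau$, let $\pi_\tau:\mathbf R^A\to\mathbf R^A$ set the coordinates outside $\tau$ to zero. Put $O_\tau=\pi_\tau\phi(T)$ and $F_\tau=\bar F\circ\pi_\tau\circ\phi$. Thus $F_\tau$ consists of the terms of $F$ with exponents in $\tau$.

The next lemma combines semi-algebraic choice with the growth dichotomy lemma.

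**Lemma 2.4** (see [2, 11])**.** *Let $(S_t)_{0<t<1}$ be a semi-algebraic family of nonempty subsets of $T$. Then there are $x(t)\in S_t$, $\xi\in T$ and $q\in\mathbf Q^n$ such that $x_j(t)=t^{q_j}(\xi_j+o(1))$ as $t\downarrow0$, for every $j$.*

The following is a real form of the orbit decomposition of an affine toric variety [10].

**Lemma 2.5.** *The set $X$ is the disjoint union of the sets $O_\tau$, and $\pi_\tau X\subseteq X$. If $\tau$ is hidden, then $O_\tau\cap\phi(\mathbf R^n)=\emptyset$. Otherwise $O_\tau\subseteq\phi(\mathbf R^n)$.*

*Proof.* If $q$ exposes $\tau$, then $\phi(t^{q_1}\xi_1,\dots,t^{q_n}\xi_n)\to\pi_\tau\phi(\xi)$ as $t\downarrow0$. Hence $O_\tau\subseteq X$, and $\pi_\tau X\subseteq X$ by continuity.

Given $z\in X$, apply Lemma 2.4 to $S_t=\{x\in T:\|\phi(x)-z\|<t\}$. Since $\phi(x(t))$ is bounded, $q$ is nonnegative on $\sigma$. It therefore exposes a face $\tau$, and $z=\pi_\tau\phi(\xi)$. Points of $O_\tau$ have support $A\cap\tau$, which determines $\tau$, so the union is disjoint.

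Finally, $\tau=\sigma\cap\mathbf R^J$ is a face for every $J$, and $O_\tau$ is the image under $\phi$ of the points with support $J$. □

## 3 Existence Results

### 3.1 Frank–Wolfe type theorem for the odd case

In this subsection we impose the following condition.

**(O)** The set $A_I$ is odd at $\tau$ for every hidden face $\tau$ and every $I\subseteq\{1,\dots,m\}$ that contains an index $i\le s$.

For each such pair $(\tau,I)$, fix $q$ exposing $\tau$ with $(A_I)^q\cap\Lambda_\tau=\emptyset$. Let $h>0$ be the value of $\langle q,\cdot\rangle$ on $(A_I)^q$. Let $G_i^{[h]}$ be the sum of the terms of $G_i$ with $\langle q,\alpha\rangle=h$.

Also choose $J$ with $\mathbf R^n=\mathbf R^J\oplus\tau^\perp$, and put
$$\Sigma_\tau=\{\xi\in T:|\xi_j|=1\text{ for }j\notin J\}.$$
This set has dimension $\dim\tau$. Adding a vector of $\tau^\perp$ to $(\log|\xi_j|)_j$, with signs fixed, does not change $\pi_\tau\phi(\xi)$. Hence $\pi_\tau\phi(\Sigma_\tau)=O_\tau$.

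For arbitrary $q\in\mathbf Q^n$, let $d_i(q)=\min_{\alpha\in A_i}\langle q,\alpha\rangle\le0$, and let $G_{i,q}$ be the sum of the terms of $G_i$ with $\langle q,\alpha\rangle=d_i(q)$. If $q$ exposes $\tau$, then $G_{i,q}=G_{i,\tau}$. Put $\delta_i=1$ for $i\le s$ and $\delta_i=0$ for $i>s$.

**Lemma 3.1.** *A generic $G\in\mathcal G$ has the following two properties.*

**(G1)** *For all $q\in\mathbf Q^n$ and $\xi\in T$, the vectors $\nabla G_{i,q}(\xi)$, indexed by those $i$ with $G_{i,q}(\xi)=0$, are linearly independent.*

**(G2)** *Let $(\tau,I)$ be as in* (O). *Suppose that $\xi\in\Sigma_\tau$, $v\in\mathbf R$ and $\lambda\in\mathbf R^I$ satisfy*
$$G_{i,\tau}(\xi)=\delta_iv\quad(i\in I),\qquad\sum_{i\in I}\lambda_i\nabla G_{i,\tau}(\xi)=0,\tag{3.1}$$
*and that $\lambda_i\neq0$ for some $i\le s$. Then all entries of $\lambda$ are nonzero, and $\sum_{i\in I}\lambda_iG_i^{[h]}(\xi)\ne0$.*

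*Proof.* Property (G1) is a non-degeneracy condition of Khovanskii's type [13], and we recall the usual argument. Fix $q$ and a set $I$ of indices, and choose $\alpha_i\in A_i$ with $\langle q,\alpha_i\rangle=d_i(q)$. On $T$, write $x^{-\alpha_i}G_{i,q}=c_{i,\alpha_i}+\psi_i$. A common zero of the $G_{i,q}$, $i\in I$, with dependent gradients makes $(-c_{i,\alpha_i})_{i\in I}$ a critical value of $(\psi_i)_{i\in I}$. By the theorems of Sard and Fubini, this confines $G$ to a semi-algebraic null set. Only finitely many different conditions arise as $q$ and $I$ vary.

For (G2), put $r=\dim\tau$ and restrict $\lambda$ to the unit sphere. The triples $(\xi,v,\lambda)$ form a set of dimension $r+|I|$. Those for which $\lambda$ has a zero entry form a set of smaller dimension.

For a fixed triple, (3.1) is an affine system in the coefficients of $G$. Its gradient part is equivalent to
$$\sum_{i\in I}\lambda_i\sum_{\alpha\in A_i\cap\tau}c_{i,\alpha}\xi^\alpha\,\alpha=0.$$
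This part has rank $r$, because $A_i\cap\tau$ generates $\tau$ for an index $i\le s$ with $\lambda_i\ne0$. It involves no constant terms, while each of the other $|I|$ equations determines a different constant term. So (3.1) has codimension $r+|I|$.

If all entries of $\lambda$ are nonzero, the equation $\sum_i\lambda_iG_i^{[h]}(\xi)=0$ is nontrivial and involves only coefficients outside $\tau$. It therefore raises the codimension by one.

In both cases, the quadruples $(G,\xi,v,\lambda)$ violating (G2) form a semi-algebraic set of dimension less than $\dim\mathcal G$. Its projection to $\mathcal G$ has empty interior. □

Put $\bar K=\{z\in X:\bar g_j(z)\le0,\ j=1,\dots,p\}$. The next lemma adapts the coercivity arguments of [5, 12, 17] to $X$.

**Lemma 3.2.** *Assume* (G1), *and let $\max_if_i$ be bounded from below on $K$. Then $\{z\in\bar K:\max_i\bar f_i(z)\le v\}$ is compact for every $v\in\mathbf R$.*

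*Proof.* The set is closed. If it is unbounded, then all the sets
$$S_t=\{x\in T:\ \|\phi(x)\|>1/t,\ f_i(x)<v+1,\ g_j(x)<t\ \text{ for all }i,j\}$$
are nonempty. Take $x(t)$, $\xi$ and $q$ from Lemma 2.4. Since $\phi(x(t))$ is unbounded, $q$ is negative somewhere on $\sigma$. By (C), $d_i(q)<0$ for all $i\le s$.

The expansions $G_i(x(t))=t^{d_i(q)}(G_{i,q}(\xi)+o(1))$ give $G_{i,q}(\xi)\le0$ for all $i\le m$. By (G1), some $\eta\in T$ near $\xi$ has $G_{i,q}(\eta)<0$ for all $i$. The point $(t^{q_j}\eta_j)_j$ is then feasible for small $t>0$, and every objective tends to $-\infty$ along this curve. This is a contradiction. □

Equations (3.1) are Fritz John conditions at infinity, as in [17]. The main step is to show that, under (O), a generic solution of these equations cannot be a minimizer at infinity.

**Lemma 3.3.** *Assume* (G1) *and* (G2). *Let $\tau$ be hidden, let $z\in O_\tau\cap\bar K$, and let $\max_i\bar f_i(z)\le v$. Then some $x\in K$ satisfies $\max_if_i(x)<v$.*

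*Proof.* Write $z=\pi_\tau\phi(\xi)$ with $\xi\in\Sigma_\tau$. Then $G_{i,\tau}(\xi)\le\delta_iv$ for all $i$. Let $I$ be the set of indices where equality holds, and put $a_i=\nabla G_{i,\tau}(\xi)$.

Suppose first that some $u$ satisfies $\langle a_i,u\rangle<0$ for all $i\in I$; this includes the case $I=\emptyset$. For small $t>0$, the point $\pi_\tau\phi(\xi+tu)\in X$ satisfies all the strict inequalities $\bar G_i<\delta_iv$. So do nearby points of $\phi(\mathbf R^n)$, and we are done.

Otherwise, Gordan's theorem gives $\lambda\in\mathbf R^I_+$ with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. By (G1), every nonzero linear relation among the $a_i$, $i\in I$, involves an index $i\le s$. By (G2), no such relation has a zero entry. The space of relations is therefore spanned by $\lambda$, and
$$\{(\langle a_i,u\rangle)_{i\in I}:u\in\mathbf R^n\}=\lambda^\perp.\tag{3.2}$$

Take the $q$ and $h$ fixed for $(\tau,I)$, and put $L=\sum_{i\in I}\lambda_iG_i^{[h]}$. Consider the group
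$$S=\{\varepsilon\in\{\pm1\}^n:\varepsilon^\alpha=1\text{ for all }\alpha\in\Lambda_\tau\},$$
acting on $T$ by coordinatewise multiplication. If $\beta\notin\Lambda_\tau$, linear algebra modulo $2$ shows that the character $\varepsilon\mapsto\varepsilon^\beta$ of $S$ is nontrivial. No exponent of $L$ lies in $\Lambda_\tau$, so
$$\sum_{\varepsilon\in S}L(\varepsilon\xi)=0.$$
Since $L(\xi)\neq0$ by (G2), there is $\varepsilon\in S$ with $\mu:=L(\varepsilon\xi)<0$.

The vector $(\mu-G_i^{[h]}(\varepsilon\xi))_{i\in I}$ is orthogonal to $\lambda$. By (3.2), some $u$ satisfies
$$\langle a_i,u\rangle+G_i^{[h]}(\varepsilon\xi)=\mu\qquad(i\in I).$$
Put $x_j(t)=\varepsilon_jt^{q_j}(\xi_j+t^hu_j)$. For $i\in I$,
$$G_i(x(t))=G_{i,\tau}(\xi+t^hu)+t^hG_i^{[h]}(\varepsilon\xi)+o(t^h)=\delta_iv+\mu t^h+o(t^h).$$
For $i\notin I$, we have $G_i(x(t))\to G_{i,\tau}(\xi)<\delta_iv$. Hence $x(t)$ has the required properties for small $t>0$. □

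**Theorem 3.4.** *Assume* (C) *and* (O). *For generic $G\in\mathcal G$ with $K\neq\emptyset$, the following are equivalent:*

(a) *$f$ is weakly section-bounded from below on $K$;*

(b) *$SOL^w(K,f)\ne\emptyset$;*

(c) *$SOL^s(K,f)\neq\emptyset$.*

*When they hold, every Pareto minimal point of $\operatorname{cl}f(K)$ lies in $\operatorname{cl}f(SOL^s(K,f))$.*

*Proof.* Choose a nonzero polynomial $R$ on $\mathcal G$ such that $R(G)\ne0$ implies (G1) and (G2), and let $R(G)\ne0$. The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) follow from the definitions and Lemma 2.1.

Assume (a). By Lemma 3.2, the minimizers of $\max_i\bar f_i$ on $\bar K$ form a nonempty compact set $M$. By Lemma 3.3, $M$ meets no $O_\tau$ with $\tau$ hidden. Hence $M\subseteq\phi(K)$ by Lemma 2.5. Choose $x^*\in K$ so that $\phi(x^*)$ minimizes $\sum_i\bar f_i$ on $M$. If $x\in K$ and $f(x)\le f(x^*)$, then $\phi(x)\in M$, and so $f(x)=f(x^*)$. Thus $x^*$ is Pareto efficient and minimizes $\max_if_i$ on $K$.

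Now let $y$ be Pareto minimal in $\operatorname{cl}f(K)$. The polynomial $c\mapsto R(f-c,g)$ does not vanish at $0$, so there are points $c^k\to y$ where it is nonzero. Applying the preceding paragraph to $f-c^k$ gives $x^k\in SOL^s(K,f)$ minimizing $\max_i(f_i-c_i^k)$ on $K$. Therefore
$$f_i(x^k)\le c_i^k+\max_l(y_l-c_l^k),\qquad i=1,\dots,s.$$
By Lemma 3.2, the sequence $f(x^k)$ is bounded. Each cluster point belongs to $\operatorname{cl}f(K)$ and is at most $y$, so it equals $y$. □

**Remark 3.5.** For convenient objectives there are no hidden faces, so (C) and (O) hold automatically. In that case [5, 12, 15, 17] give existence under explicit non-degeneracy assumptions. The new content of Theorem 3.4 concerns cones with hidden faces.

The next example shows that neither half of (C) can be omitted. It lies in the plane, where (C) implies (O) by Lemma 3.10 below.

**Example 3.6.** Let $\mathcal N_1=\operatorname{co}\{0,e_1,(2,2)\}$ and $\mathcal N_2=\operatorname{co}\{0,e_2,(2,2)\}$, with $s=2$ and $p=0$. Write $w=x_1x_2$. The pairs
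$$f_1=c_1(w-w_1)^2+\mu_1+a_1x_1,\qquad f_2=c_2(w-w_2)^2+\mu_2-a_2x_2,$$
with $a_i,c_i,w_i$ near $1$ and $\mu_i$ near $0$, form an open subset of $\mathcal G$.

Suppose $f(x)\le(\mu_1,\mu_2)$. Then $x_1\le0\le x_2$, and $u=-w\ge0$ satisfies
$$u\ge C(u+w_1)^2(u+w_2)^2,\qquad C=\frac{c_1c_2}{a_1a_2}.$$
This forces $u>0$ and $u\ge4Cw_1w_2^2\,u$, which is impossible. So every $x$ has $f_1(x)>\mu_1$ or $f_2(x)>\mu_2$, and $f$ is weakly section-bounded from below. As $t\downarrow0$,
$$f(t,w_1/t)\to(\mu_1,-\infty),\qquad f(-w_2/t,-t)\to(-\infty,\mu_2).$$
Hence $SOL^w(\mathbf R^2,f)=\emptyset$.

Next, minimize $f_1$ alone subject to a constraint near $1-x_2\le0$, with Newton polyhedron $\operatorname{co}\{0,e_2\}$. At feasible points with $w>0$ we have $f_1>\mu_1$. At feasible points with $w\le0$, $f_1$ is bounded below by a quadratic close to $w^2-w+1$, so again $f_1>\mu_1$. The curve $(t,w_1/t)$ shows that the infimum is $\mu_1$. This is another stable failure.

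### 3.2 Stable failure for the even case

In this subsection $\mathcal N_1=\dots=\mathcal N_m=\mathcal N$, so that $A=\mathcal N\cap\mathbf Z^n$. Suppose that $A$ is even at a hidden face $\tau$. Choose $E\subseteq(A\setminus\tau)\cap\Lambda_\tau$ meeting $A^q$ for every $q$ that exposes $\tau$. Put
$$\rho(x)=\sum_{\beta\in E}x^\beta,\qquad\pi=\pi_\tau,\qquad\omega=\pi\phi(1,\dots,1),\qquad U=\{z\in X:\|z-\omega\|<1/2\}.$$

**Lemma 3.7.** *Let $F$ have exponents in $A$, and suppose that $\bar F(z-\pi z)\ge\kappa\bar\rho(z)$ on $U$ for some $\kappa>0$. Then every polynomial $H$ with exponents in $A$ and coefficients sufficiently close to those of $F$ satisfies*
$$\bar H(\pi z)<\bar H(z)\qquad\text{for all }z\in U\cap\phi(\mathbf R^n).$$

*Proof.* We claim that $\bar\rho(z)\ge c\|z-\pi z\|$ on $U$ for some $c>0$. Otherwise, by density of $\phi(T)$ in $X$, all the sets
$$S_t=\{x\in T:\phi(x)\in U,\ \rho(x)<t\|\phi(x)-\pi\phi(x)\|\}$$
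are nonempty. Apply Lemma 2.4. Since $\phi(x(t))\in U$, the vector $q$ is nonnegative on $\sigma$ and vanishes on $\tau$.

Moreover, $x(t)^\alpha>0$ for $\alpha\in A\cap\tau$, and hence $x(t)^\beta>0$ for all $\beta\in\Lambda_\tau$. So there is no cancellation in $\rho(x(t))$, and
$$\langle q,\beta\rangle\ge1+\min_{\alpha\in A\setminus\tau}\langle q,\alpha\rangle\qquad(\beta\in E).$$
Add to $q$ a small positive rational multiple of a vector exposing $\tau$. The result $q'$ exposes $\tau$ and satisfies $A^{q'}\cap E=\emptyset$. This contradiction proves the claim.

For $H$ close to $F$, it follows that $\bar H(z)-\bar H(\pi z)\ge\frac12\kappa c\|z-\pi z\|$ on $U$. If $z\in U$ and $z=\pi z$, then $z$ has support $A\cap\tau$. In that case $z\in O_\tau$, and so $z\notin\phi(\mathbf R^n)$ by Lemma 2.5. □

**Theorem 3.8.** *Let all the polyhedra equal $\mathcal N$, and let $A=\mathcal N\cap\mathbf Z^n$ be even at some hidden face. Then there is stable failure, with every objective bounded from below on $K$, in each of the following cases:*

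(i) *$s\ge1$ and $p\ge2(|A|-1)$;*

(ii) *$\mathcal N$ is $2$-divisible, $s\ge1$ and $p\ge0$.*

*Consequently, $(\mathcal N,\dots,\mathcal N)$ has the generic Frank–Wolfe property for all $s$ and $p$ if and only if $\mathcal N\cap\mathbf Z^n$ is odd at every hidden face. For $2$-divisible $\mathcal N$, this equivalence holds for each fixed pair $(s,p)$.*

*Proof.* (i) Take all objectives close to $\rho$. Take the constraints close to
$$g_{\alpha,\pm}=\pm(x^\alpha-\omega_\alpha)+\frac{\rho}{4|E|}-\frac14\qquad(\alpha\in A\setminus\{0\}),$$
repeating members of this list if necessary. On $X$,
$$\max_{\alpha,\pm}\bar g_{\alpha,\pm}(z)\ge\tfrac34\|z-\omega\|-\tfrac14,\qquad\bar g_{\alpha,\pm}(\omega)=-\tfrac14.$$
For sufficiently small perturbations, therefore, $K\ne\emptyset$ and $\phi(K)\subseteq U$. In particular, $f$ is bounded on $K$.

Let $x\in K$ and $z=\phi(x)$. By Lemma 3.7, passing from $z$ to $\pi z$ strictly decreases all objectives and all constraints with $\alpha\in\tau$. The remaining constraints have values close to $-1/4$ at $\pi z$, uniformly in $z\in U$. Since $\pi z\in X$, there are points $x'$ with $\phi(x')$ arbitrarily close to $\pi z$. Such a point is feasible and strictly improves all objectives. Thus $SOL^w(K,f)=\emptyset$.

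(ii) Write $\mathcal N=2P$, and let $V$ be the vertex set of $P$. Put
$$W=\sum_{\gamma\in V}x^{2\gamma},\qquad F_0=\sum_{\gamma\in V}(x^\gamma-\omega_\gamma)^2,\qquad\theta=\sum_{\alpha\in A\cap\tau}(1-x^\alpha).$$
The weighted arithmetic–geometric mean inequality gives $|x^\alpha|\le W(x)$ for $\alpha\in A$. Hence, on $X$,
$$\bar W(z)\ge\|z\|,\qquad\bar F_0(z)=\sum_{\gamma\in V}(z_\gamma-\omega_\gamma)^2\ge\tfrac12\|z\|-|V|.\tag{3.3}$$

A face of $\sigma$ is generated by the elements of $V$ that it contains. So each zero $z$ of $\bar F_0$ in $X$ has the form $\pi\phi(\xi)$, with $\xi\in T$ and $\xi^\gamma=1$ for $\gamma\in V\cap\tau$. It follows that $z_\alpha=\pm1$ for all $\alpha\in A\cap\tau$. Therefore $\bar\theta+\bar\rho>0$ at every such zero other than $\omega$.

Put $F=F_0+\kappa(\theta+\rho)$, so that $\bar F(\omega)=0$. We claim that for small $\kappa>0$ there is $c>0$ with
$$\bar F(z)\ge c\|z\|\qquad(z\in X\setminus U).\tag{3.4}$$
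For $\|z\|\ge8|V|$ this follows from (3.3). The set $\{z\in X\setminus U:\|z\|\le8|V|\}$ is compact. On its closed subset where $\bar\theta+\bar\rho\le0$, the function $\bar F_0$ is positive, so $\bar F>0$ there for small $\kappa$. On the rest, $\bar F>0$ for every $\kappa>0$. This proves (3.4).

Take the constraints close to $-W$. Then $K=\mathbf R^n$ by (3.3). Take the objectives close to $F$. By (3.4), they are bounded from below and satisfy $\bar f_i(\omega)<\bar f_i(z)$ for all $z\in X\setminus U$. On $U$,
$$\bar F(z-\pi z)=\sum_{\gamma\in V\setminus\tau}z_\gamma^2+\kappa\bar\rho(z),$$
so Lemma 3.7 applies. For every $x\in\mathbf R^n$, one of the points $\omega$ and $\pi\phi(x)$ of $X$ thus strictly improves all objectives. By density, a point of $\phi(\mathbf R^n)$ does so too.

The final assertions follow from (i), (ii) and Theorem 3.4. □

**Remark 3.9.** If $V\cap\tau$ generates the group $\mathbf Z^n\cap\operatorname{span}\tau$, then $\omega$ is the only zero of $\bar F_0$ in $X$. The proof of (ii) then works with $F=F_0+\kappa\rho$.

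### 3.3 Sharp thresholds for the dimension and the degree

We return to tuples satisfying (C). The proof of part (i) below is a variant of the known argument that the $(n-1)$-fold dilate of a lattice polytope is normal [3, 8].

**Lemma 3.10.** *Let $P$ be a Newton polyhedron generating $\sigma$, let $\tau$ be a hidden face, and let $kP\cap\mathbf Z^n\subseteq B\subseteq A$. Then $B$ is odd at $\tau$ in each of the following cases:*

(i) *$k\ge\dim\tau$;*

(ii) *$n=4$, $k=2$, and $P$ has degree at most $2$.*

*Proof.* Choose a face $\tau'$ of $\sigma$ that has $\tau$ as a facet. Let the *height* be the surjective homomorphism $\mathbf Z^n\cap\operatorname{span}\tau'\to\mathbf Z$ that vanishes on $\tau$ and is nonnegative on $\tau'$.

It suffices to find a point of height one in $B\cap\tau'$. Indeed, let $q_0$ expose $\tau$, let $q'$ expose $\tau'$, and put $q=q_0+Nq'$ for a large integer $N$. Then $q$ exposes $\tau$, and $B^q$ consists of the points of $B\cap\tau'$ of height one. The group $\mathbf Z^n\cap\operatorname{span}\tau'$ is a direct summand of $\mathbf Z^n$, so the height extends to a homomorphism $\mathbf Z^n\to\mathbf Z$. The extension takes even values on $\Lambda_\tau$. Hence $B^q\cap\Lambda_\tau=\emptyset$.

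(i) Let $r=\dim\tau\ge1$, and choose linearly independent lattice points $v_1,\dots,v_r\in P\cap\tau$. Let $w$ be a lattice point of $P\cap\tau'$ of least positive height $H$. If $H=1$, we are done. Otherwise, reducing a lattice vector of height one modulo the $v_i$ gives a lattice point
$$\beta=\sum_{i=1}^rb_iv_i+\frac wH,\qquad0\le b_i<1.$$
Suppose $\sum b_i+1/H>r$. Then $v_1+\dots+v_r+w-\beta$ is a nonnegative combination of $v_1,\dots,v_r,w$ with coefficient sum less than one. It is therefore a lattice point of $P\cap\tau'$ of height $H-1$, contrary to the choice of $w$. Hence $\beta\in rP\subseteq kP$.

(ii) By (i), we may assume $\dim\tau=3$. Then $\tau'=\sigma$, and the height is $\langle q,\cdot\rangle$ for a primitive integer vector $q$ spanning $\tau^\perp$. The nonzero lattice points of $P$ have the form $e_i$ or $e_i+e_j$.

Join distinct indices $i,j\in\{1,2,3,4\}$ by an edge when $e_i+e_j\in P\cap\tau$. Along an edge, $q_i=-q_j$. The restriction of $q$ to any component of this graph, extended by zero, is still orthogonal to $\tau$. Hence $q$ is supported on one component, and its nonzero entries are $\pm1$.

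A lattice point $w\in P\setminus\tau$ thus has height one or two. In the second case, $w=e_i+e_j$ with $q_i=q_j=1$. If $i=j$, then $e_i\in P$ has height one. Otherwise $i$ and $j$ are joined by a path of even length. On four vertices, this path has the form $i,l,j$. The point
$$e_i+e_j+e_l=\tfrac12\big(w+(e_i+e_l)+(e_l+e_j)\big)\in\tfrac32P\subseteq2P$$
has height one. □

The next two examples show that Lemma 3.10 is sharp. In each of them, $P=\operatorname{co}\{0,v_1,\dots,v_{n-1},w\}$ is a simplex, and $\tau$ is the facet of $\sigma$ generated by the $v_i$. This facet contains a strictly positive vector, so it is hidden.

**Example 3.11.** Let $k\ge1$ and $n=k+2$, and put
$$v_i=e_i+e_n\quad(1\le i\le k+1),\qquad w=e_1+\dots+e_{k+1},\qquad\mathcal N=kP.$$
The height is $\alpha_1+\dots+\alpha_{k+1}-\alpha_n$. Let $\alpha=\sum b_iv_i+bw$ be a lattice point of $\mathcal N\setminus\tau$, so that $b>0$. Then $\alpha_i\ge1$ for $i\le k+1$, and $\alpha_n=\sum b_i<k$. Its height is therefore at least two. Height two is attained at
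$$\beta=(1,\dots,1,k-1)=\frac{k-1}{k+1}\sum_iv_i+\frac2{k+1}w\in\mathcal N.$$
Since $\beta=\sum_iv_i-2e_n\in\Lambda_\tau$, the set $\mathcal N\cap\mathbf Z^n$ is even at $\tau$.

For $k=1$, $P$ is a Reeve tetrahedron [19]. For $k=2$, $\mathcal N$ has degree six in four variables, and Remark 3.9 with $E=\{\beta\}$ gives the polynomial (1.1).

**Example 3.12.** Let $n=5$, and put
$$v_i=e_i+e_{i+1}\quad(1\le i\le4),\qquad w=e_5+e_1,\qquad\mathcal N=2P.$$
The height of $\alpha=\sum b_iv_i+bw$ is $\alpha_1-\alpha_2+\alpha_3-\alpha_4+\alpha_5=2b$. A lattice point of $\sigma$ of height one has $b=1/2$, and then all $b_i\in\frac12+\mathbf Z$. Its coefficient sum is at least $5/2$, so it is not in $\mathcal N$.

The least positive height in $\mathcal N$ is thus attained at
$$w=\sum_iv_i-2(e_2+e_3+e_4)\in\Lambda_\tau,$$
and $\mathcal N\cap\mathbf Z^5$ is even at $\tau$. By Remark 3.9, for small $\kappa>0$ stable failure occurs around the quartic
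$$\sum_{i=1}^4(x_ix_{i+1}-1)^2+(x_1x_5)^2+\kappa x_1x_5.$$

Both examples extend to more variables without changing the degree or the divisibility. Add the new basis vectors as vertices of $P$ and as generators of $\tau$. Lattice points of the new polyhedron project to lattice points of the old one, so the least positive height is still attained at the same point of $\Lambda_\tau$.

**Theorem 3.13.** *Let $n\ge1$, and consider tuples of Newton polyhedra in $\mathbf R^n$ satisfying* (C).

(i) *Fix $k\ge1$. All tuples whose objective polyhedra are $k$-divisible, with arbitrary $s$ and $p$, have the generic Frank–Wolfe property if and only if $k\ge n-1$.*

(ii) *Fix $s\ge1$, $p\ge0$ and an even $d\ge2$. All tuples whose objective polyhedra are $2$-divisible and of degree at most $d$ have the generic Frank–Wolfe property if and only if*
$$n\le3,\qquad\text{or}\quad d=2,\qquad\text{or}\quad(n,d)=(4,4).\tag{3.5}$$

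*In each negative case, some tuple of equal polyhedra in the class has stable failure.*

*Proof.* Hidden faces have dimension at most $n-1$, and each set $A_I$ in (O) contains all lattice points of an objective polyhedron. So Lemma 3.10 gives (O) in (i) when $k\ge n-1$, and in (ii) when $n\le3$ or $(n,d)=(4,4)$. If $d=2$, then $\sigma$ is generated by standard basis vectors and has no hidden faces. Theorem 3.4 proves all the positive assertions.

If $k\le n-2$, apply Theorem 3.8(i) to Example 3.11, extended to $n$ variables. If (3.5) fails, then either $n\ge4$ and $d\ge6$, or $n\ge5$ and $d\ge4$. Apply Theorem 3.8(ii) to Example 3.11 with $k=2$ in the first case, and to Example 3.12 in the second, again extended to $n$ variables. □

**Corollary 3.14.** *Let $s=1$, $p=0$, and let $d\ge2$ be even. Every Newton polyhedron in $\mathbf R^n$ of degree at most $d$ has the generic Frank–Wolfe property if and only if* (3.5) *holds.*

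*Proof.* By Theorem 3.13(ii), it remains to treat a polyhedron with a vertex $\alpha\notin2\mathbf Z^n$. A generic $f$ has a nonzero coefficient $c_\alpha$. Choose $q$ for which $\alpha$ is the unique minimizer of $\langle q,\cdot\rangle$ on the polyhedron; then $\langle q,\alpha\rangle<0$. Choose signs $\varepsilon$ with $c_\alpha\varepsilon^\alpha<0$. Then $f\to-\infty$ along $(\varepsilon_jt^{q_j})_j$ as $t\downarrow0$, so the property holds vacuously. □

**Remark 3.15.** The problem in [15, Example 3.5 and Remark 3.11] has two variables, and both objectives have the polyhedron $\operatorname{co}\{(0,0),(2,0),(2,2)\}$. Small perturbations within this polyhedron are strictly convex quadratics in $(x_1,x_1x_2)$, so they remain bounded from below. By Theorem 3.13(i), a generic such perturbation has a Pareto efficient solution.

In contrast, (G1) implies non-degeneracy at infinity in the sense of [15, Definition 2.10]. Generic members of the open sets in Theorem 3.8 are therefore non-degenerate, bounded from below and without weakly Pareto efficient solutions. Their lack of solutions survives every sufficiently small perturbation within the Newton polyhedra.
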